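\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\form}[2]{\langle #1|#2|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{A Subexponential Approximation Scheme for the Holevo Capacity\\
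per Qubit of Arbitrary Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that approximates the Holevo capacity of every
quantum channel with input dimension $N$ and output dimension $M$ to within
$\Delta$ nats, where $\ln 32\le\Delta\le\ln N$, using
$\exp(32Ne^{-\Delta})\poly(N,M)$ arithmetic operations. It also returns an
ensemble that achieves the computed rate. For every fixed $\delta\in(0,1)$, an
error of $\delta$ bits per input qubit therefore costs
$\exp(O(N^{1-\delta}))\poly(M)$ operations. Bounds of the same form hold for the
minimum output entropy and the entanglement of formation. For $M=\poly(N)$, we
also approximate the minimum output entropy, and the gap between $\ln M$ and the
Holevo capacity, to relative error $\delta$ plus any fixed additive error in
$\exp(O(N^{1-\delta/25}))$ operations. The main tool is a quadratic upper bound
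on the output entropy that is built from a single random input and analyzed by
Jensen's formula. Assuming a conjecture on the hardness of detecting a sparse
vector planted in a random subspace, the tradeoff is optimal up to the constant in
front of $\delta$. Under that conjecture, an error of $\delta<1/3$ bits per qubit
requires $\exp(N^{1-3\delta-o(1)})$ operations and any constant error requires
$\exp(N^{1-o(1)})$, even for channels with classical output.
\end{abstract}

\section{Introduction}

A sender who uses a quantum channel $\Phi$ with product codewords can communicate
reliably at every rate below the \emph{Holevo capacity} \cite{holevo98,sw97}
\begin{equation}\label{eq:chi}
C_\chi(\Phi)=\max_{\{P_x,w_x\}}\;
H\Big(\sum_xP_x\Phi(\proj{w_x})\Big)-\sum_xP_xH\big(\Phi(\proj{w_x})\big),
\end{equation}
where the maximum is over ensembles of pure input states. This is the classical
capacity when $\Phi$ is entanglement breaking \cite{shor02}, and in general it is
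a lower bound on that capacity. The maximization over the signal states is not a
concave problem. Searching through a net of states takes time exponential in the
input dimension $N$.

Sutter, Sutter, Mohajerin Esfahani and Renner \cite{sser} studied when this
exponential cost can be avoided. They reduced \eqref{eq:chi} to an integral over
pure states and estimated the integral by sampling. Their running time is
subexponential if a certain Lipschitz constant of the channel decays polynomially
in $N$, as it does for channels very close to a constant one. This leaves open
what accuracy can be reached in subexponential time for a general channel.

In this article we show that \emph{every} channel, with any output dimension $M$,
admits an approximation to within $\Delta$ nats, for $\ln32\le\Delta\le\ln N$, in
\begin{equation}\label{eq:main}
\exp\big(32Ne^{-\Delta}\big)\poly(N,M)
\end{equation}
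operations of a randomized algorithm (Theorem~\ref{thm:main}). Each further bit of
tolerance halves the exponent. Any error that grows with $N$, however slowly,
gives an exponent $o(N)$. An error of $\delta$ bits per input qubit, that is
$\Delta=\delta\ln N$, gives the exponent $32N^{1-\delta}$. The method also applies
to the minimum output entropy and to the entanglement of formation. For
$M=\poly(N)$ we refine it to approximate the loss $\ln M-C_\chi(\Phi)$ and the
minimum output entropy to relative error $\delta$, plus any fixed additive error,
with exponent $O(N^{1-\delta/25})$ (Theorem~\ref{thm:rel}).

We then show that a tradeoff of this form is necessary, provided that detecting a
sparse vector planted in a random subspace is as hard as conjectured
(Assumption~\ref{ass:psv}). Under this assumption the error $\delta\ln N$ with
$\delta<1/3$ requires the exponent $N^{1-3\delta-o(1)}$, and constant error
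requires $N^{1-o(1)}$ (Theorem~\ref{thm:hard}). The algorithms do not depend on
the assumption.

The idea behind \eqref{eq:main} is as follows. From a random input $g$ we
construct a Hermitian operator $K_g$ whose quadratic form lies above the output
entropy at all pure states. We prove that at any given state it exceeds the
entropy by at most $\ln(N/k)+O(1)$, with probability roughly $e^{-k}$ or more.
This holds although, on an event of that probability, $g$ typically has squared
overlap only $O(k/N)$ with the state. Replacing the entropy in \eqref{eq:chi} by
the minimum of about $e^k$ such forms gives a concave maximization problem.

To our knowledge, no algorithm with exponent $o(N)$ was previously known for
general channels, even for the error $\delta\ln N$ with small fixed $\delta$.
Computing $C_\chi$ is $\mathsf{NP}$-hard at inverse polynomial accuracy
\cite{beigishor}. At constant accuracy, Harrow and Montanaro excluded polynomial
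time under a hypothesis on the complexity of 3-SAT \cite{hm13}, and their
reduction gives only quasi-polynomial lower bounds. Blahut--Arimoto methods are
efficient when the signal states are fixed \cite{licai,risb}, while the local
searches over signal states in \cite{nagaoka,shor03} have no global guarantee.
Brand\~ao and Harrow approximated output Schatten norms of entanglement breaking
channels \cite{bh15}. The best separable state problem in local dimension $d$ can
be solved to constant accuracy in time $\exp(\tilde O(\sqrt d))$ \cite{bks,jwx}.
Additive estimates of output norms, however, do not resolve entropies of order
$\ln N$. Trading running time for overlap with a random vector is a standard way
to approximate norms \cite{brieden,khotnaor}. For the R\'enyi entropy of order
$\alpha>1$ it gives an error of about $\frac{\alpha}{\alpha-1}\ln(N/k)$, which
diverges at the von Neumann entropy. Section~\ref{sec:forms} supplies the argument
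for that case.

\medskip
\noindent\emph{Notation}.---Entropies are in nats. We write $H$ for the Shannon
and von Neumann entropies, $H_{\rm b}$ for the binary entropy and
$D(\cdot\|\cdot)$ for the relative entropy. We set $a\vee b=\max\{a,b\}$ and
$\ln_+x=0\vee\ln x$. A channel $\Phi$ from $\C^N$ to $\C^M$ is given by Kraus
operators $A_1,\dots,A_E$ with $E\le NM$, and $\Phi^\dagger$ is its adjoint. By
restricting the output space we may assume $\Phi(\one)>0$. For $\psi\in\C^N$ let
\[
V_\psi=[A_1\psi,\dots,A_E\psi]\in\C^{M\times E}.
\]
The map $\psi\mapsto V_\psi$ is a linear isometry for the Frobenius norm
$\|\cdot\|_F$, and $\Phi(\proj\psi)=V_\psi V_\psi^\dagger$. For a unit vector
$\psi$ we write $H_\Phi(\psi)=H(V_\psi V_\psi^\dagger)$, and $H_{\min}(\Phi)$ is
the minimum of this function. A standard complex Gaussian vector has independent
entries with density $\pi^{-1}e^{-|\zeta|^2}$. We count arithmetic operations,
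including scalar exponentials, logarithms and Gaussian samples. As in \cite{sser},
a spectral decomposition in dimension $d$ is charged $O(d^3)$ operations.

\medskip
\noindent\emph{Structure}.---Section~\ref{sec:forms} constructs and analyzes the
operators $K_g$. Section~\ref{sec:alg} turns them into an algorithm, and
Section~\ref{sec:rel} treats relative error. Section~\ref{sec:hard} contains the
conditional lower bound, and Section~\ref{sec:concl} lists what remains open.
Four technical proofs are deferred to the appendices.

\section{Quadratic Upper Bounds on the Output Entropy}\label{sec:forms}

The usual way to linearize the entropy is the bound
$H_\Phi(\psi)\le-\form{\psi}{\Phi^\dagger(\ln\sigma)}$, valid for every state
$\sigma>0$. It is useful only when $\sigma$ approximates the output of $\psi$, and
such a $\sigma$ can be as hard to guess as $\psi$ itself. We instead use a guess
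for the output together with a guess for the environment. Each entry of $V_\psi$
is charged to the better of the two.

\begin{definition}\label{def:K}
Let $g\in\C^N$ be nonzero and $Y=V_g/\|g\|$. Let $\{u_i\}_{i=1}^M$ and
$\{v_j\}_{j=1}^E$ be orthonormal eigenbases of $YY^\dagger$ and $Y^\dagger Y$,
with eigenvalues $a_i$ and $b_j$. For a continuous function $f:(0,\infty)\to\R$,
define the Hermitian operator $K_g[f]$ on $\C^N$ by
\[
\form{\psi}{K_g[f]}=\sum_{i,j}|u_i^\dagger V_\psi v_j|^2\,
f\big((a_i+\tfrac1M)\vee b_j\big).
\]
We write $K_g$ for the operator obtained from $f(q)=\ln(3/q)$.
\end{definition}

The operator does not depend on the choice of eigenbases, and it can be computed
in $\poly(N,M)$ operations. Let $q_1\ge q_2\ge\cdots$ be the $M+E$ numbers
$a_i+\frac1M$ and $b_j$ in decreasing order. Their sum is $3$, and $q_M>0$.

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\psi$ be a unit vector, and let $p_1\ge\dots\ge p_M$ be the eigenvalues of
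$\Phi(\proj\psi)$. If $f$ is nonincreasing, then
\begin{equation}\label{eq:major}
\sum_{\ell=1}^Mp_\ell f(q_\ell)\le\form{\psi}{K_g[f]}.
\end{equation}
In particular, $H_\Phi(\psi)\le\form{\psi}{K_g}$.
\end{lemma}

\begin{proof}
Consider the matrix with entries $u_i^\dagger V_\psi v_j$. Label row $i$ by
$a_i+\frac1M$ and column $j$ by $b_j$. Order all these lines, rows and columns
together, so that line $\ell$ has label $q_\ell$. Assign each entry to the earlier
of the two lines that contain it, and let $\pi_\ell$ be the sum of the squared
moduli assigned to line $\ell$. Then $\pi$ is a probability vector supported on
lines with positive label. The right side of \eqref{eq:major} equals
$\sum_\ell\pi_\ell f(q_\ell)$.

The entries assigned to the first $s$ lines form a matrix of rank at most $s$. By
the Eckart--Young theorem, $\sum_{\ell>s}p_\ell\le\sum_{\ell>s}\pi_\ell$ for every
$s$. Since $f(q_\ell)$ is nondecreasing in $\ell$, summation by parts gives
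\eqref{eq:major}. Finally, $\sum_{\ell\le M}q_\ell/3\le1$ implies
$H(p)\le\sum_\ell p_\ell\ln(3/q_\ell)$.
\end{proof}

\begin{example}[Noiseless channel]
Let $\Phi$ be the identity and let $g$ be a unit vector. The usual bound with
$\sigma=\frac12(\proj g+\one/N)$ has value at least
$(1-|\langle w|g\rangle|^2)\ln(2N)$ at $w$, although $H_\Phi(w)=0$. In
Definition~\ref{def:K} we have $E=1$ and $b_1=1$, so $K_g\le(\ln3)\one$ for every
$g$.
\end{example}

To show that $K_g$ is often nearly tight at a state $w$, we move $g$ along a
complex line in the direction $w$. Let $\mu$ be the measure on the unit disc of
$\C$ with density $\frac2\pi\ln\frac1{|z|}$ with respect to area. In polar
coordinates one finds
\begin{equation}\label{eq:mu}
\int d\mu=1,\qquad\int|z|^2\,d\mu=\tfrac14,\qquad\int\ln\tfrac1{|z|}\,d\mu=1.
\end{equation}
For $\theta>0$ and $p>0$ put
$\omega_\theta(p)=p\ln(1+\theta/p)+\theta\ln(1+p/\theta)$, and put
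$\omega_\theta(0)=0$.

\begin{lemma}[Averaging along a complex line]\label{lem:line}
Let $G,V\in\C^{M\times E}$ with $\|V\|_F=1$, and let $p_\ell$ be the eigenvalues
of $VV^\dagger$. For $Y=G+zV$, let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal
eigensystems of $YY^\dagger$ and $Y^\dagger Y$, all depending on $z$. Then, for
every $\theta>0$,
\begin{equation}\label{eq:line1}
\int\sum_{i,j}|u_i^\dagger Vv_j|^2\,\ln_+\frac{\theta}{e\,(a_i\vee b_j)}\,d\mu(z)
\le\sum_\ell\omega_\theta(p_\ell),
\end{equation}
with the convention $0\cdot\infty=0$. Moreover,
\begin{equation}\label{eq:line2}
\int\sum_{i,j}|u_i^\dagger Vv_j|^2\,\ln\frac1{a_i\vee b_j}\,d\mu(z)
\le H(VV^\dagger)+2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta>0$. Let $\varphi(z)=\ln\det(\eta\one+YY^\dagger)$ and
$R=(\eta\one+YY^\dagger)^{-1}$. The function $\varphi$ is smooth, and
$\partial_z\varphi=\tr[RVY^\dagger]$. Differentiating again and using
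$\one-Y^\dagger RY=\eta(\eta\one+Y^\dagger Y)^{-1}$, we obtain
\begin{equation}\label{eq:laplace}
\partial_{\bar z}\partial_z\varphi
=\tr\big[V^\dagger RV(\one-Y^\dagger RY)\big]
=\sum_{i,j}\frac{\eta\,|u_i^\dagger Vv_j|^2}{(a_i+\eta)(b_j+\eta)}
\ge\sum_{i,j}\frac{\eta\,|u_i^\dagger Vv_j|^2}{((a_i\vee b_j)+\eta)^2}.
\end{equation}
Jensen's formula, which is Green's identity on the disc, states that
\[
\int\partial_{\bar z}\partial_z\varphi\,d\mu
=\frac1{2\pi}\int_0^{2\pi}\varphi(e^{\mathrm i\vartheta})\,d\vartheta-\varphi(0).
\]
The average of $YY^\dagger$ over the unit circle is $GG^\dagger+VV^\dagger$. By
concavity of $\ln\det$, the right side is therefore at most
\[
\ln\det\big(\one+V^\dagger(\eta\one+GG^\dagger)^{-1}V\big)
\le\ln\det\big(\one+V^\dagger V/\eta\big)=\sum_\ell\ln(1+p_\ell/\eta).
\]
Combine this with \eqref{eq:laplace} and integrate over $0<\eta\le\theta$. All
integrands are nonnegative, so the order of integration may be exchanged. We have
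$\int_0^\theta\ln(1+p/\eta)\,d\eta=\omega_\theta(p)$ and, for $c>0$,
\[
\int_0^\theta\frac{\eta\,d\eta}{(c+\eta)^2}
=\ln\Big(1+\frac\theta c\Big)-\frac{\theta}{c+\theta}\ge\ln_+\frac{\theta}{ec}.
\]
For $c=0$ both sides of this inequality are infinite. This proves
\eqref{eq:line1}.

The weights $|u_i^\dagger Vv_j|^2$ sum to one and $\ln\le\ln_+$. Hence the left
side of \eqref{eq:line2} is at most
\[
1-\ln\theta+\sum_\ell\omega_\theta(p_\ell)
\le2+\sum_{\ell:\,p_\ell>0}p_\ell\ln\Big(\frac1\theta+\frac1{p_\ell}\Big).
\]
Letting $\theta\to\infty$ gives \eqref{eq:line2}.
\end{proof}

\begin{remark}
The right sides do not depend on $G$, which may be much larger than $V$ and may be
aligned with it in any way. Finiteness of the left sides says that, for almost
every $z$, the matrix $V$ maps the kernel of $G+zV$ into its range. This is a
classical fact about spaces of matrices of bounded rank \cite{flanders}, and
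Lemma~\ref{lem:line} is an entropic version of it. For $V=\one$, the identity in
\eqref{eq:laplace} is familiar from the theory of the Brown measure \cite{hs07}.
\end{remark}

We now transfer the estimate to Gaussian inputs. Fix a unit vector $w$ and a
number $k>0$. Let $\PP$ be the law of a standard complex Gaussian vector $g$ in
$\C^N$, and write
\[
g=g_\perp+\sqrt k\,z\,w,\qquad g_\perp\perp w.
\]
Under $\PP$, the variable $z$ is independent of $g_\perp$ and has density
$\frac k\pi e^{-k|z|^2}$. Let $\PP'$ be the law of $g$ when $g_\perp$ is unchanged
and $z$ is drawn independently from $\mu$.

\begin{lemma}[Change of measure]\label{lem:change}
Every event $\mathcal A$ satisfies
$\PP(\mathcal A)\ge\frac k2e^{-k}\,\PP'(\mathcal A)^2$.
\end{lemma}

\begin{proof}
The density $\Lambda=d\PP'/d\PP$ equals $\frac2ke^{k|z|^2}\ln\frac1{|z|}$ on the
disc and vanishes outside it. By \eqref{eq:mu},
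$\E\Lambda^2=\E'\Lambda\le\frac2ke^k$. The Cauchy--Schwarz inequality gives
$\PP'(\mathcal A)^2\le\PP(\mathcal A)\,\E\Lambda^2$.
\end{proof}

\begin{proposition}[One random input]\label{prop:one}
Let $32\le k\le N$. For every channel $\Phi$ and every unit vector $w$,
\[
\PP\Big[\form{w}{K_g}\le H_\Phi(w)+\ln\frac{30N}k\Big]\ge\frac{e^{-k}}{20\ln^2N}.
\]
\end{proposition}

\begin{proof}
Put $Y=V_g/\sqrt k=G+zV_w$, where $G=V_{g_\perp}/\sqrt k$, and use the notation of
Lemma~\ref{lem:line}. The eigenvalues in Definition~\ref{def:K} are
$a_i/\|Y\|_F^2$ and $b_j/\|Y\|_F^2$. Dropping the term $\frac1M$ gives
\[
\form{w}{K_g}\le\ln\big(3\|Y\|_F^2\big)
+\sum_{i,j}|u_i^\dagger V_wv_j|^2\ln\frac1{a_i\vee b_j}.
\]
By \eqref{eq:mu}, $\E'\|Y\|_F^2=\frac{N-1}k+\frac14\le\frac{5N}{4k}$. Apply
concavity of the logarithm to the first term. Apply \eqref{eq:line2},
conditionally on $g_\perp$, to the second. The excess
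$W=\form{w}{K_g}-H_\Phi(w)$ then satisfies
\[
\E'W\le\ln\frac{15e^2N}{4k}\le\ln\frac{27.8\,N}k .
\]
By Lemma~\ref{lem:upper}, $W\ge0$. Markov's inequality yields
\[
\PP'\Big[W\le\ln\frac{30N}k\Big]\ge\frac{\ln(30/27.8)}{\ln(30N/k)}
\ge\frac{0.07}{\ln N}.
\]
Since $\frac k2(0.07)^2\ge\frac1{20}$, Lemma~\ref{lem:change} completes the proof.
\end{proof}

For $k=32Ne^{-\Delta}$, it follows that $e^k\poly(N,M)$ independent samples give,
with high probability,
\begin{equation}\label{eq:envelope}
H_\Phi(\psi)\le\min_t\form{\psi}{K_t}\le H_\Phi(\psi)+\Delta
\qquad\text{for all unit vectors }\psi,
\end{equation}
where $K_t=K_{g_t}$. To see this, take a union bound over a net of radius
$1/\poly(M)$. Passing from the net to all states costs at most $\ln\frac{32}{30}$,
by continuity of the entropy \cite{audenaert} and the bound
$0\le K_t\le\ln(3M)\one$. No other choice of quadratic forms does substantially
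better.

\begin{proposition}[Number of quadratic forms]\label{prop:count}
There is a constant $c>0$ with the following property. Let $\Phi$ be the
completely dephasing channel on $\C^N$, $N\ge2$, and let $\Delta\ge0$. Every
family of Hermitian operators $K_t$ that satisfies \eqref{eq:envelope} has at
least $\frac16\exp(cNe^{-\Delta}/\ln N)$ members.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\section{Approximating the Holevo Capacity}\label{sec:alg}

After the entropies of the signal states are replaced by quadratic forms, we have
to maximize a concave function of the form
\begin{equation}\label{eq:F}
F(X)=H(\Psi(X))-\tr[KX].
\end{equation}
Here $X$ ranges over the density operators in an algebra of block diagonal
$d\times d$ matrices, $K$ is a Hermitian element of that algebra, and $\Psi$ is a
channel on it with $\Psi(\one)>0$. We use the Blahut--Arimoto iteration
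\begin{equation}\label{eq:BA}
X_0=\frac{\one}d,\qquad X_{s+1}=\frac{\exp(\ln X_s+G_s)}{Z_s},\qquad
G_s=-\Psi^\dagger\big(\ln\Psi(X_s)\big)-K,
\end{equation}
where $Z_s$ normalizes the trace. Its analysis is standard \cite{licai,risb}, and
we include it for completeness.

\begin{lemma}\label{lem:BA}
For every $n\ge1$, $\ \max_{1\le s\le n}F(X_s)\ge\max_XF(X)-\frac{\ln d}n$.
\end{lemma}

\begin{proof}
Every state $X$ satisfies $\tr[XG_s]=F(X)+D(\Psi(X)\|\Psi(X_s))$. Hence
\[
D(X\|X_s)-D(X\|X_{s+1})=F(X)+D\big(\Psi(X)\|\Psi(X_s)\big)-\ln Z_s .
\]
For $X=X_{s+1}$, the data processing inequality gives $F(X_{s+1})\ge\ln Z_s$. For
an optimal $X$, the right side is therefore at least $F(X)-F(X_{s+1})$. Sum over
$0\le s<n$ and use $D(X\|X_0)\le\ln d$.
\end{proof}

\begin{center}
\begin{tabular}{l p{0.8\textwidth}}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1:} Holevo capacity with error $\Delta$ and
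failure probability $\xi$}\\
\hline
\textbf{Step 1:} & Set $k=32Ne^{-\Delta}$ and
$T=\lceil20e^k\ln^2N\,\ln(N^2/\xi)\rceil$.\\
\textbf{Step 2:} & Draw independent standard complex Gaussian vectors
$g_1,\dots,g_T\in\C^N$, and form $K=\bigoplus_tK_{g_t}$.\\
\textbf{Step 3:} & With $\Psi(\bigoplus_tX^{t})=\Phi(\sum_tX^{t})$, run
$\lceil16\ln(TN)\rceil$ steps of \eqref{eq:BA}. Keep the iterate
$\hat X=\bigoplus_t\hat X^t$ with the largest value of $F$.\\
\textbf{Step 4:} & Return the eigenvectors of all blocks $\hat X^t$ as signal
states, with their eigenvalues as probabilities.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}[Additive error]\label{thm:main}
Let $\Phi$ be any channel from $\C^N$ to $\C^M$, let $\ln32\le\Delta\le\ln N$, and
let $\xi\in(0,\frac12)$. Algorithm~1 uses
\[
\exp\big(32Ne^{-\Delta}\big)\poly\big(N,M,\ln\xi^{-1}\big)
\]
operations. With probability at least $1-\xi$, the ensemble that it returns has
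Holevo information at least $C_\chi(\Phi)-\Delta$.
\end{theorem}

\begin{proof}
The returned ensemble has average output $\Psi(\hat X)$. By Lemma~\ref{lem:upper},
the average entropy of its outputs is at most $\tr[K\hat X]$. Its Holevo
information is thus at least $F(\hat X)$, whatever the samples are.

Fix an optimal ensemble $\{P_x,w_x\}$ with at most $N^2$ pure states
\cite[Cor.~8.5]{holevobook}. The range of $\Delta$ ensures $32\le k\le N$. By
Proposition~\ref{prop:one} and a union bound, with probability at least $1-\xi$
every $x$ has an index $t(x)$ such that
\[
\form{w_x}{K_{g_{t(x)}}}\le H_\Phi(w_x)+\ln(30N/k).
\]
On this event, the state with blocks $X^t=\sum_{x:\,t(x)=t}P_x\proj{w_x}$ has
$F(X)\ge C_\chi(\Phi)-\ln(30N/k)$. Lemma~\ref{lem:BA} with $d=TN$, together with
$\frac1{16}\le\ln\frac{32}{30}$, gives
\[
F(\hat X)\ge C_\chi(\Phi)-\ln(32N/k)=C_\chi(\Phi)-\Delta .
\]
Step~2, Step~4 and each iteration of Step~3 take $T\poly(N,M)$ operations. The
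number of iterations is $O(N+\ln\xi^{-1})$.
\end{proof}

Recall that the entanglement of formation $E_F(\rho)$ of a bipartite state is the
least average entanglement entropy of a decomposition of $\rho$ into pure states.

\begin{corollary}\label{cor:eof}
Let $\ln32\le\Delta\le\ln N$. With probability at least $0.99$, one can
approximate to within $\Delta$
\begin{enumerate}
\item[(i)] the minimum output entropy of any channel from $\C^N$ to $\C^M$, in
$\exp(32Ne^{-\Delta})\poly(N,M)$ operations;
\item[(ii)] the entanglement of formation of any state of rank $N$ on
$\C^M\otimes\C^E$, in $\exp(O(Ne^{-\Delta}))\poly(M,E)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
Run Steps 1 and 2 with $\xi=0.01$. For (i), return
$\min_t\lambda_{\min}(K_{g_t})$ and apply Lemma~\ref{lem:upper} and
Proposition~\ref{prop:one}.

For (ii), let $\Phi$ be the partial trace restricted to the support of the state
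$\rho$. Minimize $\sum_t\tr[K_{g_t}X^t]$ subject to $X^t\ge0$ and
$\sum_tX^t=\rho$. By Carath\'eodory's theorem, some optimal decomposition of
$\rho$ has at most $N^2$ elements. The preceding proof shows that the minimum lies
between $E_F(\rho)$ and $E_F(\rho)+\ln(30N/k)$, with probability at least $0.99$.
The substitution $X^t=\rho^{1/2}\Pi_t\rho^{1/2}$ gives a semidefinite program over
measurements $\{\Pi_t\}$, with the strictly feasible point $\Pi_t=\one/T$. It can
be solved to accuracy $\frac1{16}$ in $\poly(T,N,M)$ operations.
\end{proof}

\section{Approximation with Relative Error}\label{sec:rel}

The additive guarantee is weak when the output entropies are small, as they are
for good channels. In that case the error can be made proportional to the entropy.

\begin{theorem}[Relative error]\label{thm:rel}
Fix $\delta,\varepsilon\in(0,1)$. There is a randomized algorithm that, given any
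channel $\Phi$ from $\C^N$ to $\C^M$, computes numbers $\hat C$ and $\hat H$ such
that, with probability at least $0.99$,
\begin{align*}
0\le C_\chi(\Phi)-\hat C&\le\delta\big(\ln M-C_\chi(\Phi)\big)+\varepsilon,\\
0\le\hat H-H_{\min}(\Phi)&\le\delta H_{\min}(\Phi)+\varepsilon .
\end{align*}
It uses $\exp\big(N^{1-\delta/25}+O(N^{3/4}\ln^4(NM))\big)$ operations, where the
implied constant depends only on $\delta$ and $\varepsilon$.
\end{theorem}

We treat the small and the large eigenvalues of the output separately. Set
$r=\lceil N^{1/8}\rceil$ and $k=N^{1-\delta/25}$. For a probability vector
$p_1\ge p_2\ge\cdots$, padded with zeros if necessary, define
\[
H^{\rm s}(p)=\sum_\ell p_\ell\ln_+\frac1{rp_\ell},\qquad
H^{\rm l}(p)=\ln r-\sum_{\ell\le r}p_\ell\ln_+(rp_\ell).
\]
Since $rp_\ell\le1$ for $\ell>r$, we have $H=H^{\rm s}+H^{\rm l}$. Also
$0\le H^{\rm l}\le\ln r$. We write $H^{\rm s}_\Phi(\psi)$ and
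$H^{\rm l}_\Phi(\psi)$ for the values on the spectrum of $\Phi(\proj\psi)$.

The small eigenvalues are handled by the method of Section~\ref{sec:forms}. Let
$L_g=K_g[f]$ with $f(q)=\ln_+\frac3{\varepsilon rq}$, so that
$0\le L_g\le\ln(3M/\varepsilon)\one$.

\begin{lemma}[Small eigenvalues]\label{lem:small}
For every $g\ne0$ and every unit vector $\psi$, we have
$H^{\rm s}_\Phi(\psi)\le\form{\psi}{L_g}+\varepsilon$. If $N$ exceeds a constant
depending only on $\delta$ and $\varepsilon$, then every unit vector $w$ satisfies
\[
\PP\big[\form{w}{L_g}\le H^{\rm s}_\Phi(w)+\delta H_\Phi(w)+2\varepsilon\big]
\ge\frac{\varepsilon^2e^{-k}}{16\ln^2(eM)} .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

For the large eigenvalues we use two known results. For a partition $\lambda$ of
$d$, let $\Pi_\lambda$ be the corresponding isotypic projector of the symmetric
group acting on $(\C^M)^{\otimes d}$.

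\begin{proposition}[{Spectrum estimation \cite[Thm.~1.7]{ow}}]\label{prop:ow}
Let $\sigma$ be a state with eigenvalues $p_1\ge p_2\ge\cdots$, and draw $\lambda$
with probability $\tr[\Pi_\lambda\sigma^{\otimes d}]$. Then
$\E\sum_{\ell\le r}|\lambda_\ell/d-p_\ell|\le(3.84\,r+1)/\sqrt d$.
\end{proposition}

\begin{proposition}[{De Finetti theorem \cite[Thm.~1.3]{jwx}}]\label{prop:df}
Let $N\ge2$ and $2\le d\le n$. For every state $X$ on the symmetric subspace
$\mathrm{Sym}^n(\C^N)$ there is a convex combination $X'$ of states
$\proj\psi^{\otimes d}$ such that the marginal $X^{(d)}$ of $X$ on $d$ systems
satisfies $\frac12\|X^{(d)}-X'\|_1\le4d\sqrt{N-1}/n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
We prove the bounds with $7\varepsilon$ in place of $\varepsilon$, which suffices.
For bounded $N$, a net of $\poly(M)$ input states and Lemma~\ref{lem:BA} solve the
problem. We may therefore assume that Lemma~\ref{lem:small} applies.

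Let $d=\lceil25r^2\ln^2(er)/\varepsilon^2\rceil$. On $(\C^N)^{\otimes d}$ define
\[
B=(\Phi^\dagger)^{\otimes d}\Big(\sum_\lambda H^{\rm l}(\lambda/d)\,\Pi_\lambda\Big),
\qquad B_g=B+L_g\otimes\one^{\otimes(d-1)} .
\]
Then $0\le B_g\le\ln(3rM/\varepsilon)\one$. The function $x\mapsto x\ln_+(rx)$ has
Lipschitz constant $\ln(er)$ on $[0,1]$. Proposition~\ref{prop:ow} thus gives
$|\form{\psi^{\otimes d}}{B}-H^{\rm l}_\Phi(\psi)|\le\varepsilon$. With
Lemma~\ref{lem:small} we obtain
\begin{equation}\label{eq:sound}
H_\Phi(\psi)\le\form{\psi^{\otimes d}}{B_g}+2\varepsilon
\quad\text{for all $g$ and all unit vectors $\psi$}.
\end{equation}
For each fixed $w$, with the probability stated in that lemma, we also have
\begin{equation}\label{eq:complete}
\form{w^{\otimes d}}{B_g}\le(1+\delta)H_\Phi(w)+3\varepsilon .
\end{equation}

Choose $\tau\le\frac12$ with $\tau^{-1}=O(\ln(NM))$ and
$\tau\ln(3rM/\varepsilon)+\tau\ln M+H_{\rm b}(\tau)\le\varepsilon$. Set
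$n=\lceil4d\sqrt N/\tau\rceil$, and draw
$T=\lceil16e^k\varepsilon^{-2}\ln^2(eM)\ln(200N^2)\rceil$ Gaussian vectors $g_t$.
Consider \eqref{eq:F} with $T$ blocks, each acting on $\mathrm{Sym}^n(\C^N)$. Let
block $t$ of $K$ be the compression of $B_{g_t}\otimes\one^{\otimes(n-d)}$ to that
subspace, and let $\Psi(X)=\Phi\big(\sum_t(X^t)^{(1)}\big)$.

Given any $X$, apply Proposition~\ref{prop:df} to each nonzero block after
normalizing it. Weighting the resulting mixtures by $\tr X^t$ gives an ensemble of
pure inputs. By \eqref{eq:sound}, the average entropy of its outputs is at most
$\tr[KX]+2\varepsilon+\tau\ln(3rM/\varepsilon)$. Its average output is within
trace distance $\tau$ of $\Psi(X)$. By the Fannes--Audenaert inequality
\cite{audenaert}, that output has entropy at least
$H(\Psi(X))-\tau\ln M-H_{\rm b}(\tau)$. Therefore
\[
\max_XF(X)\le C_\chi(\Phi)+3\varepsilon,\qquad
H_{\min}(\Phi)\le\lambda_{\min}(K)+3\varepsilon .
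\]

Conversely, fix an optimal ensemble $\{P_x,w_x\}$ with at most $N^2$ states, and
fix a minimizer of $H_\Phi$. With probability at least $0.99$, each of these
vectors satisfies \eqref{eq:complete} for some $g_t$. Place
$P_x\proj{w_x}^{\otimes n}$ in such a block. Since
$\sum_xP_xH_\Phi(w_x)\le\ln M-C_\chi(\Phi)$, we get
\[
\max_XF(X)\ge C_\chi(\Phi)-\delta\big(\ln M-C_\chi(\Phi)\big)-3\varepsilon .
\]
In the same way, $\lambda_{\min}(K)\le(1+\delta)H_{\min}(\Phi)+3\varepsilon$. Use
Lemma~\ref{lem:BA} to find an $\varepsilon$-optimal $\hat X$, and return
$\hat C=F(\hat X)-3\varepsilon$ and $\hat H=\lambda_{\min}(K)+3\varepsilon$.

We have $d=O(N^{1/4}\ln^2N)$ and $n=O(N^{3/4}\ln^3(NM))$. The character formula
for $\Pi_\lambda$ computes $B$ in $(dNM)^{O(d)}$ operations. The remaining steps
take $T\,N^{O(n)}\poly(M)$ operations.
\end{proof}

\begin{corollary}[Channels with bounded loss]
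Consider a family of channels with $M=\poly(N)$ and $\ln M-C_\chi(\Phi)=O(1)$. For
every fixed $\varepsilon>0$ there is $c>0$ such that $C_\chi(\Phi)$ can be
approximated to within $\varepsilon$, with probability at least $0.99$, in
$\exp(O(N^{1-c}))$ operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rel} with $\varepsilon/2$ and a sufficiently small constant
$\delta$.
\end{proof}

\section{Conditional Optimality of the Tradeoff}\label{sec:hard}

Proposition~\ref{prop:count} limits our method. To limit all algorithms, we reduce
from the planted sparse vector problem. Given integers $n$ and $r$, set
$m=\lceil n\ln^3n\rceil$ and $\kappa=1/\ln^2n$. The task is to decide which of two
distributions produced a matrix $Z\in\R^{m\times n}$.
\begin{itemize}
\item \emph{Null:} $Z=Z_0$, where $Z_0$ has independent standard real Gaussian
entries.
\item \emph{Planted:} $Z=xu^\top+Z_0(\one-uu^\top)$, where $u$ is uniform on the
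unit sphere of $\R^n$ and $x_i=\sigma_i\zeta_i$. Here $\zeta_i$ is standard
Gaussian, $\sigma_i^2=(1-\kappa)r\beta_i+\kappa$, and $\beta_i$ is Bernoulli with
mean $1/r$. The variables $Z_0,u,\zeta_i,\beta_i$ are independent.
\end{itemize}
In the planted case the column span of $Z$ contains $x$, a slightly noisy vector
of density $1/r$. The following statement is a conjecture.

\begin{assumption}[Hardness of planted sparse vectors]\label{ass:psv}
For every $\gamma>0$ and every sequence $r=r(n)$ with $2\le r\le n^{1/2-\gamma}$
for large $n$, no randomized algorithm with $\exp(O(n^{1-\gamma}/r^2))$ operations
distinguishes the two distributions with error probability $o(1)$.
\end{assumption}

Closely related models have low-degree and statistical query lower bounds
\cite{maowein,dinghua}. For constant density, the subexponential algorithms of
\cite{ghr} take time $\exp(\tilde O(n^2/m))$. The next proposition gives the usual
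low-degree evidence for our parameters, with degree $D$ serving as a proxy for
time $\exp(\tilde\Theta(D))$. It does not prove Assumption~\ref{ass:psv}.

\begin{proposition}\label{prop:lowdeg}
If $D=o(n^2/(r^2m))$, then uniformly over polynomials $f$ of degree at most $D$ in
the entries of $Z$,
$\ (\E_{\rm planted}f)^2\le(1+o(1))\,\E_{\rm null}f^2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lowdeg}.
\end{proof}

Let $U=Z(Z^\top Z)^{-1/2}$, which is almost surely an isometry. Define a channel
from $\C^n\otimes\C^r$ to $m$ classical outcomes by
\[
\Phi_Z(\rho)=\sum_{j=1}^r\sum_{i\in\mathbb Z_m}
\form{i}{U\rho_{jj}U^\top}\;\proj{i+j},
\]
where $\rho_{jj}$ is the $j$th diagonal $n\times n$ block of $\rho$. Sparse vectors
were related to output norms of channels in \cite{bbhksz}. The shift register is a
shortened form of Shor's conversion of minimum output entropy into capacity
\cite{shor04}.

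\begin{lemma}\label{lem:gap}
Let $2\le r\le\sqrt n$. With probability $1-o(1)$, the null distribution gives
$C_\chi(\Phi_Z)\le\ln3+o(1)$ and the planted distribution gives
$C_\chi(\Phi_Z)\ge\ln(r/4)-o(1)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\begin{theorem}[Conditional lower bound]\label{thm:hard}
Suppose that Assumption~\ref{ass:psv} holds. Fix $0\le\delta<\frac13$, $c\ge0$ and
$0<\gamma<1-3\delta$, and let $\Delta=\delta\ln N+c$. No randomized algorithm with
$\exp(O(N^{1-3\delta-\gamma}))\poly(M)$ operations returns, for every channel
$\Phi$ with classical output, a number in $[C_\chi(\Phi)-\Delta,\,C_\chi(\Phi)]$
with probability at least $\frac23$.
\end{theorem}

\begin{proof}
Take $r=\lceil(e^{c+4}n^\delta)^{1/(1-\delta)}\rceil$. The input dimension of
$\Phi_Z$ is $N=nr$, and $\ln r\ge\Delta+4$. By Lemma~\ref{lem:gap}, with
probability $1-o(1)$, every correct answer is below $2$ in the null case and above
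$2$ in the planted case. A majority vote over $\lceil\ln n\rceil$ runs therefore
distinguishes the two cases with error $o(1)$.

Since $\delta/(1-\delta)<\frac12$, we may decrease $\gamma$ so that
$r\le n^{1/2-\gamma}$ for large $n$. We have $N^{1-3\delta}=\Theta(n/r^2)$ and
$N\ge n$. The test thus uses $\exp(O(n^{1-\gamma}/r^2))$ operations, which
contradicts Assumption~\ref{ass:psv}.
\end{proof}

\begin{remark}
The channels $\Phi_Z$ are entanglement breaking, so Theorem~\ref{thm:hard} also
holds for the regularized classical capacity \cite{shor02}. Under
Assumption~\ref{ass:psv}, the case $\delta=0$ shows that some restriction on the
channel is needed for the running times $\exp(O(N^{1-\alpha}))$ that \cite{sser}
obtains at constant accuracy.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

The Holevo capacity of every channel can be approximated to within $\delta$ bits
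per input qubit in $\exp(O(N^{1-\delta}))\poly(M)$ operations. Under
Assumption~\ref{ass:psv}, the best possible exponent for small $\delta$ is
$N^{1-\Theta(\delta)}$. The algorithm rests on a fact about the entropy itself: to
within $\Delta$, for $\ln32\le\Delta\le\ln N$, the output entropy is the minimum of
$\exp(32Ne^{-\Delta})\poly(N,M)$ quadratic forms that are easy to sample.

Three questions remain. First, our bounds leave a gap between the exponents
$N^{1-\delta}$ and $N^{1-3\delta}$. By Proposition~\ref{prop:count}, a
polynomially smaller exponent cannot come from a uniform approximation of the form
\eqref{eq:envelope}. Second, our results do not decide whether every constant
accuracy can be reached with exponent $o(N)$. Third, our computational lower bound
rests on an average-case conjecture, and we do not know whether constant accuracy
is $\mathsf{NP}$-hard. Bhattiprolu recently proved worst-case hardness, under
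randomized quasi-polynomial reductions, for the largest ratio of the $\ell_2$ and
$\ell_1$ norms on a real subspace \cite{bhattiprolu}. That ratio corresponds to
the R\'enyi entropy of order $\frac12$.

\appendix

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

Fix a member $K$ of the family and put $B=(\ln N)\one-K$. Then
$\form{\psi}{B}\le\ln N-H_\Phi(\psi)\le\ln N$ for every unit vector $\psi$.

We first bound the trace of the positive part $B_+$. Let $P$ project onto the
eigenvectors of $B$ with eigenvalue at least $b$, and suppose that its rank $d$ is
positive. A uniformly random unit vector in the range of $P$ satisfies
\[
\E\sum_i|\psi_i|^4=\frac{2\sum_iP_{ii}^2}{d(d+1)}\le\frac2d .
\]
Some such vector therefore has $H_\Phi(\psi)\ge-\ln\sum_i|\psi_i|^4\ge\ln(d/2)$.
It follows that $d\le2Ne^{-b}$. Integrating over $b>0$ gives $\tr B_+\le2N$.

Set $s=Ne^{-\Delta-13}$. Let $y\in\{0,\pm1\}^N$ have independent symmetric entries,
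each nonzero with probability $s/N$. Let $w=y/\|y\|$, chosen arbitrarily if $y=0$.
By the Chernoff bound, $s/2\le\|y\|^2\le2s$ except with probability $2e^{-s/8}$.
On this event $H_\Phi(w)\le\ln(2s)$. If in addition
$\form{w}{K}\le H_\Phi(w)+\Delta$, then $\form{w}{B}>12$, and hence
$\|B_+^{1/2}y\|^2>6s$.

On the other hand, $\E\|B_+^{1/2}y\|^2=\frac sN\tr B_+\le2s$, so
$\|B_+^{1/2}y\|$ has median at most $2\sqrt s$. This function of $y$ is convex and
$\sqrt{\ln N}$-Lipschitz. Talagrand's inequality \cite{talagrand} states that a
convex $L$-Lipschitz function of independent variables in $[-1,1]$ exceeds its
median by $t$ with probability at most $4\exp(-t^2/(16L^2))$. Consequently
\[
\PP\big[\form{w}{K}\le H_\Phi(w)+\Delta\big]
\le2e^{-s/8}+4\exp\Big(-\frac{(\sqrt6-2)^2s}{16\ln N}\Big)
\le6\exp\Big(-\frac{cNe^{-\Delta}}{\ln N}\Big)
\]
for a universal $c>0$. By \eqref{eq:envelope}, these events cover the sample space
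as $K$ ranges over the family. A union bound proves the claim. \qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Use the notation of Lemma~\ref{lem:upper} and put $q'_\ell=\varepsilon q_\ell/3$.
For $p_\ell>0$,
\[
p_\ell\ln_+\frac1{rp_\ell}
\le p_\ell\ln_+\frac1{rq'_\ell}+p_\ell\ln_+\frac{q'_\ell}{p_\ell}
\le p_\ell f(q_\ell)+q'_\ell .
\]
Summing over $\ell$ and applying \eqref{eq:major} proves the first assertion.

For the second, work under $\PP'$ and write $Y=V_g/\sqrt k=G+zV_w$ as in the proof
of Proposition~\ref{prop:one}. With probability at least $\frac12$ we have
$\|g_\perp\|^2\le2N$. Fix such a $g_\perp$. Then $\|Y\|_F^2\le3N/k$ for all
$|z|\le1$, so $\form{w}{L_g}$ is at most the integrand of \eqref{eq:line1} with
$V=V_w$ and
\[
\theta=\frac{9eN}{\varepsilon rk}=\Theta\big(N^{\delta/25-1/8}\big).
\]
Its mean over $z$ is thus at most $\sum_\ell\omega_\theta(p_\ell)$, where $p$ is
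now the spectrum of $\Phi(\proj w)$.

There are at most $\theta^{-1/2}$ eigenvalues above $\sqrt\theta$. Together they
contribute at most $\sqrt\theta\,(1+\ln(1+1/\theta))$, which is below
$\varepsilon$ for large $N$. For $0<p_\ell\le\sqrt\theta$, the inequality
$1+\theta/p_\ell\le(1+r\theta)\big(1\vee\frac1{rp_\ell}\big)$ gives
\[
\omega_\theta(p_\ell)\le p_\ell\ln_+\frac1{rp_\ell}
+p_\ell\big(1+\ln(1+r\theta)\big).
\]
Here
\[
1+\ln(1+r\theta)=0.04\,\delta\ln N+O(1),\qquad
\ln\frac1{p_\ell}\ge\frac12\ln\frac1\theta\ge0.0425\ln N-O(1).
\]
For large $N$, the last term in the bound on $\omega_\theta(p_\ell)$ is therefore
at most $\delta p_\ell\ln(1/p_\ell)$.

The conditional mean of $\form{w}{L_g}$ is consequently at most
$h=H^{\rm s}_\Phi(w)+\delta H_\Phi(w)+\varepsilon$, and
$h+\varepsilon\le2\ln(eM)$. Since $L_g\ge0$, Markov's inequality gives
\[
\PP'\big[\form{w}{L_g}\le h+\varepsilon\big]
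\ge\frac12\cdot\frac{\varepsilon}{h+\varepsilon}\ge\frac{\varepsilon}{4\ln(eM)} .
\]
The assertion follows from Lemma~\ref{lem:change} and $k\ge2$. \qed

\section{Proof of Proposition~\ref{prop:lowdeg}}\label{app:lowdeg}

We use the Hermite expansion, following \cite{maowein}. Let $h_j$ be the
orthonormal Hermite polynomials, let $c_j=\E h_j(x_1)$, and let $z_i$ be the rows
of $Z$. For fixed $u$, the planted expectation of a polynomial of degree at most
$D$ is its inner product, under the null distribution, with
$\sum_{|\alpha|\le D}\prod_ic_{\alpha_i}h_{\alpha_i}(\langle z_i,u\rangle)$.
Under the null distribution, for unit vectors $u$ and $u'$,
\[
\E\big[h_j(\langle z_i,u\rangle)\,h_{j'}(\langle z_i,u'\rangle)\big]
=\begin{cases}\langle u,u'\rangle^j,&j=j',\\0,&j\ne j'.\end{cases}
\]
Taking $u'$ to be an independent copy of $u$, we conclude that
\begin{equation}\label{eq:adv}
\sup_f\frac{(\E_{\rm planted}f)^2}{\E_{\rm null}f^2}
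=\sum_{d\le D}\E\langle u,u'\rangle^d\sum_{|\alpha|=d}\prod_{i=1}^mc_{\alpha_i}^2 .
\end{equation}

The odd coefficients vanish, and
$c_{2j}=\frac{\sqrt{(2j)!}}{2^jj!}\,\E(\sigma_1^2-1)^j$, where the prefactor is at
most one. The variable $\sigma_1^2-1$ has mean zero, variance at most $r$ and
modulus at most $r$. Hence $c_2=0$ and $c_{2j}^2\le r^{2j-2}$ for $j\ge2$.

Let $d=2\ell$ with $1\le\ell\le D/2$, and set $y=\sqrt{\ell/m}/r$. For large $n$
we have $y\le1/(2r^2)$. The inner sum in \eqref{eq:adv} is then at most
\[
y^{-\ell}\Big(1+\sum_{j\ge2}r^{2j-2}y^j\Big)^m\le y^{-\ell}e^{2mr^2y^2}
=\big(e^4r^2m/\ell\big)^{\ell/2}.
\]
Also $\E\langle u,u'\rangle^{2\ell}\le(2\ell-1)!!/n^\ell\le(\ell/n)^\ell$.
Therefore \eqref{eq:adv} is at most
$1+\sum_{\ell\ge1}(e^4r^2mD/n^2)^{\ell/2}=1+o(1)$. \qed

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

For a nonzero $y\in\R^m$, let $p_y$ be the distribution $y_i^2/\|y\|_2^2$. Since
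$U$ is real, only the real parts of the blocks $\rho_{jj}$ affect the output.
Every output of $\Phi_Z$ is thus a mixture of cyclic shifts of distributions $p_y$
with $y$ in the real column span of $Z$. Conversely, each shift of such a $p_y$ by
$j\in\{1,\dots,r\}$ is an output.

\medskip
\noindent\emph{Null case}.---By concavity of the entropy,
$C_\chi(\Phi_Z)\le\ln m-\min_yH(p_y)$. Put $s=1/\ln m$ and $q=2+2s$. The Shannon
entropy is at least the R\'enyi entropy of order $1+s$, so
\begin{equation}\label{eq:renyi}
\ln m-H(p_y)\le\frac qs\ln\frac{m^{-1/q}\|y\|_q}{m^{-1/2}\|y\|_2}.
\end{equation}
Let $\nu_q=(\E|\zeta_1|^q)^{1/q}\ge1$. The inequalities of Chevet and Gordon
\cite{gordon} give, for $a$ ranging over the unit sphere of $\R^n$,
\[
\E\max_a\|Za\|_q\le m^{1/q}\nu_q+\sqrt n,\qquad
\E\min_a\|Za\|_2\ge\sqrt m-\sqrt n .
\]
Both extrema are $1$-Lipschitz functions of $Z$ in the Frobenius norm. By Gaussian
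concentration, with probability $1-o(1)$ they obey the same bounds with $2\sqrt n$
in place of $\sqrt n$. Since $m^{1/2-1/q}\le\sqrt e$, the right side of
\eqref{eq:renyi} is then at most
\[
\frac1s\ln\E|\zeta_1|^{2+2s}+O\big(\sqrt{n/m}\,\ln m\big)\le\ln3+o(1)
\]
for all $y$ in the column span. The last step uses H\"older's inequality in the
form $\E|\zeta_1|^{2+2s}\le(\E\zeta_1^2)^{1-s}(\E\zeta_1^4)^s=3^s$.

\medskip
\noindent\emph{Planted case}.---The vector $x=Zu$ lies in the column span. Sending
the $r$ shifts of $p_x$ with equal probabilities gives
$C_\chi(\Phi_Z)\ge H(\bar p)-H(p_x)$, where $\bar p$ is the average of the shifts.

We have $\E\sigma_i^2=1$ and $\sigma_i^2\le r$, and so
\begin{equation}\label{eq:mom}
\E x_i^{2j}\le(2j-1)!!\,r^{j-1}\qquad(j\ge1).
\end{equation}
Let $S=\{i:\beta_i=1\}$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
\|x\|_2^2=(1+o(1))m,\qquad|S|=(1+o(1))\frac mr,\qquad
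\sum_{i\notin S}x_i^2\le2\kappa m .
\]
Hence $H(p_x)\le\ln|S|+H_{\rm b}(3\kappa)+3\kappa\ln m=\ln(m/r)+o(1)$.

Next, $\bar p_i=W_i/\|x\|_2^2$ with $W_i=\frac1r\sum_{j=1}^rx_{i-j}^2$. By
\eqref{eq:mom}, $\E W_i^2\le1+\E x_1^4/r\le4$. The first four moments of each of
the $r$ independent summands $x_{i-j}^2/r$ are $O(1/r)$, so $\E W_i^4=O(1)$. Two
variables $W_i$ and $W_{i'}$ are independent when the cyclic distance between $i$
and $i'$ is at least $r$. Thus $\sum_iW_i^2$ has variance $O(mr)=o(m^2)$, and it is
at most $(4+o(1))m$ with probability $1-o(1)$. It follows that
\[
H(\bar p)\ge-\ln\sum_i\bar p_i^2\ge\ln(m/4)-o(1).
\]
Subtracting the bound on $H(p_x)$ proves the lemma. \qed

\end{document}
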